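# Feature Averaging at Every Depth: Gradient Descent Trades Robustness for Margin in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On data formed by $k$ orthogonal clusters in $\mathbb R^d$, two-layer ReLU networks trained by gradient descent average the cluster features. They then fail under perturbations of size $\sqrt{d/k}$, although a radius of order $\sqrt d$ is achievable. We prove that feature averaging and the resulting non-robustness occur in ReLU networks of any depth and any widths, with all layers trained. With weight decay, this holds from every initialization and at every late iterate that fits the data. Without weight decay, we find a sharp trade-off. A KKT point whose normalized margin is $B$ times smaller than the best possible can preserve its margin only up to radius $O(B\sqrt{d/k})$. From depth three on, this radius is attained throughout the range $1\lesssim B\lesssim\sqrt k$. In particular, the theorem that every two-layer KKT point is non-robust fails at depth three. Finally, for residual networks with a linear embedding and bounded weight norm, we prove non-robustness on every data distribution.

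## 1 Introduction

Trained deep networks change their predictions under very small input perturbations (Szegedy et al., 2014). Existing proofs of this phenomenon treat networks that are deep or trained, but, to our knowledge, not both. Adversarial examples are known to exist in deep networks with random weights (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023; Daniely and Mehalel, 2026). They are also known to exist in trained networks with one hidden layer (Vardi et al., 2022; Wang et al., 2022; Frei et al., 2023; Melamed et al., 2023).

The clearest evidence that training is responsible comes from clustered data. Vardi et al. (2022) and Frei et al. (2023) showed that every KKT point of the two-layer max-margin problem is non-robust on such data, although robust networks exist. Li et al. (2025), following a conjecture of Min and Vidal (2024), identified the mechanism: each neuron learns the average of the features of one class. They called this *feature averaging* and proposed it as a main cause of non-robustness in deep networks.

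In this paper, we determine when that explanation holds at greater depth. Neither ingredient of the implicit bias suffices by itself. There are robust networks of nearly maximal margin, and there are robust deep KKT points. The two ingredients together, however, force feature averaging. Gradient descent makes the first layer act linearly on the cone spanned by the features. On this cone the first two layers form one matrix, and a large margin makes that matrix nearly low-rank. The later layers cannot recover the distinctions it erases.

Our contributions are as follows.

1. (Section 4.1) At every depth, gradient descent produces networks that generalize, average features, and admit universal adversarial perturbations of size $O(\sqrt{d/k})$ (Theorem 4.3). At stationary points, subtracting a multiple of the average feature switches off the whole network (Theorem 4.4).
2. (Section 4.2) For the limit of unregularized training, we prove a trade-off between margin and robust radius (Theorem 4.5). We construct KKT points that attain it (Theorem 4.6).
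3. (Section 4.3) For residual networks, we remove all assumptions on the structure of the data (Theorem 4.7).

## 2 Related Work

**Implicit Bias of Gradient Descent.** Once gradient flow on a homogeneous ReLU network has small enough loss, it converges in direction to a KKT point of the max-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Lyu and Li note that the normalized margin bounds the robust radius from below. We obtain an upper bound that is inversely proportional to it. Boursier et al. (2022) use the fact that, on exactly orthogonal inputs, a negative preactivation never moves. Our Lemma 5.1 is a quantitative form of this fact for noisy data and deep networks.

**Low Rank and Robustness.** Frobenius norms of two factors control the nuclear norm of their product (Srebro et al., 2004). Parkinson et al. (2023) use this to study networks with extra linear layers, and Timor et al. (2023) study rank minimization in deep ReLU networks. Bubeck et al. (2021) bound from below the Lipschitz constant of an interpolant that factors through a low-dimensional projection. Our attacks build on that projection idea. Barsbey et al. (2026) relate compressibility to vulnerability through experiments and upper bounds on adversarial risk, whereas we prove lower bounds on that risk.

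**Comparisons with Vardi et al. (2022), Frei et al. (2023) and Li et al. (2025).** (1) These works treat depth two, and we treat every depth. (2) With unit noise, Frei et al. need $k=\tilde O(\sqrt d)$ and Li et al. need $d=\Omega(k^{10})$. Theorem 4.3 allows $k$ to be a small constant times $d$. (3) The first two works need no hypothesis on the size of the margin. Theorem 4.6 shows that the KKT conditions alone no longer suffice at depth three. (4) Li et al. also prove that their network fits the data. Like the other two works, we study a network given that it fits.

## 3 Problem Setup

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. A matrix or vector splits entrywise into nonnegative parts as $A=A_+-A_-$. The average over the training set is $\hat{\mathbb E}$.

### 3.1 Data Distribution

**Definition 3.1 (Multi-Cluster Distribution).** Fix orthogonal features $\mu_1,\dots,\mu_k\in\mathbb R^d$ of norm $\sqrt d$, labels $y^{(j)}\in\{\pm1\}$, and $\sigma\in[0,1]$. A sample is $(x,y)=(\mu_j+\xi,\,y^{(j)})$, where $j$ is uniform on $[k]$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of $j$.

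**Assumption 3.2 (Balanced Classes).** Both sets $J_\pm=\{j:y^{(j)}=\pm1\}$ have at least $\alpha k$ elements, where $\alpha>0$.

The case $\sigma=1$ is the model of Li et al. (2025). We put
$$\beta:=\sqrt{d/k},\qquad \bar\mu_S:=\frac1{|S|}\sum_{j\in S}\mu_j .$$
The training set consists of $n\ge\max(k,3)$ independent samples. Sample $i$ belongs to cluster $j(i)$, and $I_j$ is the set of samples in cluster $j$.

Throughout, $\omega\in(0,\alpha/2]$ is an arbitrary fixed tolerance. The letter $C$ denotes a sufficiently large constant that depends only on $\alpha$ and $\omega$.

### 3.2 Neural Network Learner

**Network Architecture.** Let $\tilde x=(x,\chi)$, where $\chi=1$ if the first layer has biases and $\chi=0$ otherwise. Features and perturbations are viewed in $\mathbb R^{d+1}$ with last coordinate zero. For depth $L\ge2$ and arbitrary widths,
$$f_\theta(x)=W_L\operatorname{ReLU}\big(\cdots W_2\operatorname{ReLU}(W_1\tilde x)\big).$$
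We write $f_\theta(x)=H(\Phi(\tilde x))$, where $\Phi(v):=W_2\operatorname{ReLU}(W_1v)$. The head $H$ is positively homogeneous and $D$-Lipschitz, where
$$D:=\prod_{l\ge3}\|W_l\|_{\rm op}.$$
We measure the size of the network by
$$N(\theta):=D\,\|W_2\|_F\|W_1\|_F .$$
The noise $\tilde\xi:=\tilde x-\mu_j$ is measured relative to the signal by
$$\nu:=2\bar\sigma\big(\sqrt{k/d}+\sqrt{k/n}\big),\qquad\bar\sigma:=\max(\sigma,\chi).$$

**Training Objective and Gradient Descent.** The loss is $\mathcal L(\theta)=\hat{\mathbb E}\,\ell(yf_\theta(x))$ with $\ell(q)=\log(1+e^{-q})$. Gradient descent with weight decay $\lambda\ge0$ is
$$\theta^{(t+1)}=(1-\eta\lambda)\theta^{(t)}+\eta\,\hat{\mathbb E}\big[p_iy_i\nabla_\theta f(x_i)\big],\qquad p_i=\big(1+e^{y_if(x_i)}\big)^{-1}.$$
Here $\nabla_\theta f(x_i)$ may be any convex combination of backpropagation gradients in which each neuron uses some $\operatorname{ReLU}'(0)\in[0,1]$. This includes every Clarke subgradient. A *stationary point* is a fixed point of the update for some such choice.

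A network *fits* if $y_if(x_i)\ge1$ for all but $\omega n/16$ samples.

**Clean Accuracy and Robust Accuracy.** The clean accuracy is $\mathbb P[yf(x)>0]$. The $\delta$-robust accuracy is the probability that $yf(x+\rho)>0$ for all $\|\rho\|\le\delta$.

**Robust Networks Exist.** Since $|f(x)|\le D\|W_2\|_F\|W_1\tilde x\|$, a network that fits has $N(\theta)=\Omega(1/\beta)$ by Lemma A.1. Thus $\beta N(\theta)$ measures how far the normalized margin is from the best possible. Optimal robustness costs only a constant factor in this quantity.

**Proposition 3.3.** Let $k\le d/576$ and $L\ge2$. There is a network of width at most $8k$ with
$$N(\theta)\le8/\beta,\qquad\prod_l\|W_l\|_F\le2^{(L+3)/2}/\beta,$$
such that, with probability at least $1-e^{-d/1152}$, we have $yf(x+\rho)\ge1$ for all $\|\rho\|\le\sqrt d/12$.

The proof is in Appendix C.1. Hence a bound on the weights alone cannot explain non-robustness in this model.

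## 4 Main Results

Sections 4.1 and 4.2 hold on a single event for the training set, given in Lemma A.1. Its probability is at least $1-2ke^{-n/(8k)}-(n+1)e^{-d/2}-4/n$.

### 4.1 Deep Networks Provably Learn Feature-Averaging Solutions

**Assumption 4.1 (Choices of Hyper-Parameters).** Let $\tau>0$ satisfy $B:=\beta\tau^{L/2}\ge2$, and let $Q:=\max\{1,\max_l\|W_l^{(0)}\|_F^2/\tau\}$. We assume
$$\nu\le\frac1{CB^5},\qquad\eta\le\frac{\tau}{CB^6Q^{L-2}},$$
together with one of the following.

- **(a) Weight decay.** $\lambda=1/\tau$, the initialization is arbitrary, and $T\ge C(\tau/\eta)\log(BQ)$.
- **(b) Early stopping.** $\lambda=0$, $\|W_l^{(0)}\|_F^2\le\tau/8$ for all $l$, $\|W_1^{(0)}\|_F^2\le\tau/(CB^4)$, and $T\le\tau/\eta$.

**Remark 4.2.** If the inputs are divided by $\beta$, the equivalent weight decay in (a) is $B^{-2/L}$. So $B=O(1)$ means that the weight decay does not vanish with the dimension. This is compatible with fitting. The network of Proposition 3.3, balanced and scaled to margin $q$, has penalty $\frac\lambda2\|\theta\|^2\le\frac L2(2^{(L+3)/2}q/B)^{2/L}$. At fixed depth, this is small once $B$ is a large constant.

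**Theorem 4.3.** Under Assumptions 3.2 and 4.1, if $\theta^{(T)}$ fits, then it has the following properties.

1. **Generalization.** The clean accuracy is at least $1-\omega$.
2. **Feature averaging.** All but $\omega k$ clusters can be divided into groups $S$, each within one class and of size at least $B^{-CB^2}k$, such that
$$D\,\|\Phi(v)-\Phi(\bar\mu_S)\|\le\omega\qquad\text{for all }v\in\operatorname{conv}\{\mu_j:j\in S\}.$$
3. **Non-robustness.** There are two vectors $\rho_{+1},\rho_{-1}$, each a multiple of a group average and of norm at most $B^{CB^2}\sqrt{d/k}$, with
$$\mathbb P\big[yf(x+\rho_y)\le-1\big]\ge1-\omega .$$
4. **Loss of margin.** For at least one class, with conditional probability at least $1-\omega$, some $\|\rho\|\le CB\sqrt{d/k}$ gives $yf(x+\rho)\le\omega$.

The proof is in Section 5. Property 2 says that, from the second layer on, the network treats each feature like the average of its group. For bounded $B$, there are $O(1)$ groups, and the robust accuracy at radius $O(\sqrt{d/k})$ is at most $\omega$.

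At stationary points, averaging is visible in each neuron, and a single attack has size polynomial in $B$.

**Theorem 4.4.** Let $B:=\beta\lambda^{-L/2}\ge2$ and $\nu\le\min\{1/(128B^3),\,k^{-1/2}\}$. Every stationary point has the following properties.

1. Every nonzero row $w$ of $W_1$ satisfies
$$\cos(w,\bar\mu_{[k]})\ge\frac1{3B},\qquad\max_j|\cos(w,\mu_j)|\le\frac{3B}{\sqrt k}.$$
2. Let $\rho=-12B^2\bar\mu_{[k]}$, which has norm $12B^2\sqrt{d/k}$. Then $f(x+\rho)=0$ with probability at least $1-me^{-d/(2k)}$, where $m$ is the width of the first layer.

The proof is in Appendix B.1. Given $B$, this perturbation does not depend on the input, the labels or the network.

### 4.2 Implicit Bias Trades Robustness for Margin

We now take $\lambda=0$ and let time go to infinity. A *KKT point* satisfies $y_if(x_i)\ge1$ for all $i$ and
$$\theta=\sum_i\pi_iy_i\nabla_\theta f(x_i),$$
where $\pi_i\ge0$, and $\pi_i=0$ unless $y_if(x_i)=1$.

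Suppose gradient flow reaches $n\mathcal L(\theta(t_0))<\log2$. It then converges in direction to a KKT point $\theta^*$, and $\ell^{-1}(n\mathcal L(\theta))/\|\theta\|^L$ is nondecreasing after $t_0$ (Lyu and Li, 2020; Ji and Telgarsky, 2020). This ratio is at most $\min_iy_if(x_i)/\|\theta\|^L$, and $N(\theta)\le(\|\theta\|^2/L)^{L/2}$. Therefore
$$N(\theta^*)\le\frac{(\|\theta(t_0)\|^2/L)^{L/2}}{\ell^{-1}(n\mathcal L(\theta(t_0)))}.\tag{1}$$

**Theorem 4.5.** Under Assumption 3.2, let $\theta$ be a KKT point and let $B\ge\max\{2,\beta N(\theta)\}$. Suppose that
$$\nu\le\frac1{CB^2},\qquad\bar\sigma k\sqrt{\frac{\log n}d}\le\frac1{CB^3}.$$
Then Properties 1–4 of Theorem 4.3 hold.

The proof is in Appendix B.2. Both conditions are vacuous when $\sigma=\chi=0$. By Proposition 3.3, at fixed depth every KKT point within a constant factor of the maximum margin has $B=O(1)$, with high probability. By (1), so does the limit of any flow that attains such a smoothed margin at one finite time.

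**Theorem 4.6.** Let $\sigma=0$.

1. Let $\chi=0$. For every KKT point and every $B\ge\beta N(\theta)$, a single perturbation of norm at most $\omega^{-1}B^{3/2}k^{-1/4}\sqrt d$ makes the output zero on all but $\omega k$ clusters.
2. Let $|J_+|=|J_-|$, and let $b\ge1$ be an integer with $4b\mid k$. Let $L\ge3$ and $\chi=0$, or $L=3$ and $\chi=1$. There is a KKT point, with Clarke subgradients and width $O(b)$, such that $\beta N(\theta)\le32\sqrt b$ and
$$y^{(j)}f(\mu_j+\rho)\ge\tfrac12\qquad\text{for all }j\text{ and all }\|\rho\|\le\tfrac1{12}\sqrt b\,\sqrt{d/k}.$$

The proofs are in Appendices B.3 and C.2. Part 2 shows that the radius in Property 4 is optimal up to a constant for $1\lesssim B\lesssim\sqrt k$. Taking $b=k/4$ gives a KKT point that is robust at radius $\sqrt d/24$. So the theorem of Vardi et al. (2022) does not extend to depth three. By Part 1, a bias-free KKT point that is robust at radius $\Omega(\sqrt d)$ must give up a polynomial factor in margin.

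### 4.3 Residual Networks Are Non-Robust on Every Distribution

The cluster structure is what makes the first layer linear. When the architecture begins with a linear embedding, it is not needed. Consider
$$h_0=Ex,\qquad h_l=h_{l-1}+V_l'\,\phi(V_lh_{l-1}+b_l),\qquad f(x)=\langle a,h_L\rangle+b_0,$$
with any $1$-Lipschitz activation $\phi$, any depth and any widths. Let $R$ be the sum of squares of all weights, biases excluded.

**Theorem 4.7.** Let $(x,y)$ have any distribution in which $x$ has covariance $\Sigma$. Suppose that $f\ge1$ and $f\le-1$ each have probability at least $\alpha$. Then the $\delta$-robust accuracy of $f$ is at most
$$\frac{8e^R\|\Sigma\|_{\rm op}}{\alpha\delta}.$$
More generally, for $f(x)=H(Mx)$ with $H$ being $\Lambda$-Lipschitz, this holds with $\Lambda\|M\|_*$ in place of $e^R$.

The proof is in Appendix B.4. Any algorithm that brings $\mathcal L+\lambda R/2$ below $\log2$ has $e^R\le4^{1/\lambda}$. For isotropic inputs and fixed $\lambda$, perturbations of size $O(1)$ therefore suffice, even if the classes are $\sqrt d$ apart. Plain ReLU networks do require an assumption on the data (Remark C.1).

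## 5 Analysis of Training Dynamics

Let $U$ have the orthonormal columns $\mu_j/\sqrt d$, and put $A:=W_1U$. The matrix $A_-$ records the negative responses of the first layer to the features.

### 5.1 Two Key Techniques

**Key Technique 1: Negative Responses Disappear.** A neuron receives no gradient from inputs on which it is inactive, whatever the later layers compute.

**Lemma 5.1.** Under Assumption 4.1, at time $T$ we have $\|W_l\|_F^2\le\tau$ for all $l$, and $\|A_-\|_F^2\le11\tau/(CB^4)$.

*Proof.* Put
$$s=\eta/\tau,\qquad R_t=\max_l\|W_l^{(t)}\|_F^2/\tau,\qquad E_t=\|A_-^{(t)}\|_F^2/\tau,$$
and let $\Gamma_l=\hat{\mathbb E}[p_iy_i\nabla_{W_l}f(x_i)]$. By Lemma A.2, $\nabla_{W_1}f(x_i)=g_i\tilde x_i^\top$ with $\|g_i\|\le(\tau R_t)^{(L-1)/2}$.

We first note that
$$\|\Gamma_l\|_F^2\le6\beta^2(\tau R_t)^{L-1}.$$
For $l=1$, use $\langle\Gamma_1,X\rangle\le\max_i\|g_i\|\,\hat{\mathbb E}\|X\tilde x_i\|$ and Lemma A.1(2). For $l\ge2$, use Lemmas A.2(2) and A.1(2). Also $\langle\Gamma_l,W_l\rangle=\hat{\mathbb E}[p_iy_if(x_i)]\le1/e$. Expanding the square of the update gives
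$$R_{t+1}\le(1-\eta\lambda)^2R_t+\tfrac34s+6s^2B^2R_t^{L-1}.\tag{2}$$

Next suppose that $R_t\le1$. Let $w_r$ be row $r$ of $W_1$. If $(g_i)_r\ne0$, then $\langle w_r,\tilde x_i\rangle\ge0$, and so $\sqrt d\,(A_-)_{r,j(i)}\le|\langle w_r,\tilde\xi_i\rangle|$. Therefore
$$
\begin{aligned}
|\langle A_-,\Gamma_1U\rangle|
&=\Big|\hat{\mathbb E}\,p_iy_i\big\langle g_i,\ \sqrt d\,A_-e_{j(i)}+A_-U^\top\tilde\xi_i\big\rangle\Big|\\
&\le\tau^{(L-1)/2}\,\hat{\mathbb E}\big[\|W_1\tilde\xi_i\|+\|A_-U^\top\tilde\xi_i\|\big]\le2\nu B .
\end{aligned}
$$
The norm $\|X_-\|_F$ is the distance from $X$ to the nonnegative matrices. Hence $\|(X+Y)_-\|_F\le\|Y-X_-\|_F$. Taking $X=(1-\eta\lambda)A$ and $Y=\eta\Gamma_1U$ gives
$$E_{t+1}\le(1-\eta\lambda)E_t+4s\nu B+6s^2B^2.\tag{3}$$

In case (a), $\eta\lambda=s\le1/2$ and $6sB^2Q^{L-2}\le1/2$. By (2) and induction, $R_t\le Q$ and $R_{t+1}\le(1-s)R_t+3s/4$. Thus $R_t\le1$ for all $t\ge t_0:=\lceil s^{-1}\log(4Q)\rceil$. Since $E_{t_0}\le1$, (3) yields
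$$E_T\le e^{-s(T-t_0)}+4\nu B+6sB^2.$$

In case (b), (2) and induction give $R_t\le(1+7st)/8\le1$ for $t\le T$. Then (3) yields $E_T\le E_0+4\nu B+6sB^2$.

In both cases $E_T\le11/(CB^4)$. ∎

**Key Technique 2: Attacking Inside the Feature Cone.** When $A_-$ is small, $\Phi$ is nearly linear on nonnegative combinations of features. We have no such control outside this cone, so both of our attacks only add features.

**Proposition 5.2.** There is $C_0=C_0(\alpha,\omega)$ with the following property. Suppose that a network fits and that, for some $B\ge2$,
$$\beta N(\theta)\le B,\qquad\beta D\|W_2\|_F\|A_-\|_F\le\varepsilon B,\qquad\varepsilon,\nu\le\frac1{C_0B^2}.$$
Then Properties 1–4 hold with constant $C_0$.

Lemma 5.1 verifies these hypotheses with $\varepsilon^2=11/(CB^4)$. So the proposition implies Theorem 4.3.

### 5.2 Proof of Proposition 5.2

Multiply $W_1$ by $D\|W_2\|_F$, divide $W_2$ by $\|W_2\|_F$, and divide $H$ by $D$. This preserves $f$ and replaces $\Phi$ by $D\Phi$. Now $H$ is $1$-Lipschitz and
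$$\|W_2\|_F=1,\qquad\|W_1\|_F\le B/\beta,\qquad\|A_-\|_F\le\varepsilon B/\beta .$$
Write $F=H\circ\Phi$.

**Step 1: The network is nearly low-rank on the cone.** Let $M=W_2A_+$. Then $\|M\|_*\le\|W_2\|_F\|A_+\|_F\le B/\beta$. For $c\ge0$ we have $\operatorname{ReLU}(A_+c)=A_+c$. Hence, for every $v$,
$$\|\Phi(Uc+v)-Mc\|\le\|A_-c\|+\|W_1v\|.\tag{4}$$

Let $\Pi$ project onto the top $r$ right singular vectors of $M$, with $\Pi=I$ if $r\ge k$. The remaining singular values are at most $\|M\|_*/r$. So $\|M(I-\Pi)\|_F^2\le\|M\|_*^2/r$. Define
$$z_j=\sqrt d\,M\Pi e_j,\qquad a_j=\sqrt d\,\|M(I-\Pi)e_j\|,\qquad b_j=\sqrt d\,\|A_-e_j\|.$$
For uniform $j$,
$$\mathbb E\|z_j\|^2\le B^2,\quad\mathbb Ea_j^2\le\frac{B^2}r,\quad\mathbb Eb_j^2\le\varepsilon^2B^2,\quad\mathbb E\|W_1\tilde\xi\|^2\le\nu^2B^2.\tag{5}$$
By Lemma A.1, the last bound holds on the training set as well.

**Step 2: The clean accuracy is high.** We have $|f(x)-F(\mu_j)|\le\|W_1\tilde\xi\|$. The right side is at least $1/2$ on at most a fraction $4\nu^2B^2\le\omega/16$ of training or test points.

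Call $j$ *bad* if $y^{(j)}F(\mu_j)<1/2$. A training point in a bad cluster has margin below $1$ or has $\|W_1\tilde\xi_i\|>1/2$. So bad clusters contain at most $\omega n/8$ samples. Each cluster has at least $n/(2k)$ samples, so at most $\omega k/4$ clusters are bad. The test error is at most $\omega/4+\omega/16$.

**Step 3: The features are averaged.** Take $\kappa=\omega/5$ and $r=\lceil400B^2/\omega^3\rceil$. Discard the bad clusters. Also discard those with $a_j>\kappa$, with $b_j>\kappa$, or with $\|z_j\|>4B/\sqrt\omega$. By (5), each of these three conditions removes at most $\omega k/16$ clusters.

The remaining $z_j$ lie in a ball of radius $4B/\sqrt\omega$ and dimension at most $r$. By the volumetric covering bound, this ball splits into at most
$$p:=(1+80B\omega^{-3/2})^r$$
cells of diameter at most $\kappa$. Group the clusters by cell and label, and discard groups smaller than $\omega k/(4p)$. This removes at most $\omega k/2$ further clusters. Fewer than $\omega k$ are discarded in total, and $\omega/(4p)\ge B^{-C_0B^2}$.

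Let $S$ be a remaining group and let $v=\sum_{j\in S}c_j\mu_j$ be a convex combination. By (4), $\Phi(v)$ is within $2\kappa$ of $\sum_jc_jz_j$. Any two convex combinations of these $z_j$ are within $\kappa$ of each other. Hence $\|\Phi(v)-\Phi(\bar\mu_S)\|\le5\kappa=\omega$.

**Step 4: Group averages are adversarial perturbations.** Since $\omega<\alpha$, each label $y$ has a remaining group $S_y$. Its clusters are not bad, so $yF(\bar\mu_{S_y})\ge1/2-\omega\ge1/4$.

Put $\zeta=4+8B/\sqrt\omega$ and $\rho_y=\zeta\bar\mu_{S_{-y}}$. By homogeneity,
$$yf(x+\rho_y)\le yF(\rho_y)+\|W_1\tilde x\|\le-\zeta/4+\|W_1\tilde x\|.$$
Since $\mathbb E\|W_1\tilde x\|^2\le4B^2$, this is at most $-1$ with probability at least $1-\omega$. By orthogonality,
$$\|\rho_y\|=\zeta\sqrt{d/|S_{-y}|}\le\zeta\beta\sqrt{4p/\omega}\le B^{C_0B^2}\beta .$$

**Step 5: Opposite classes collide at radius $O(B\beta)$.** Now take $r=\lceil64B^2/(\alpha\omega^4)\rceil$. Draw a positive point $x$ and an independent negative point $x'$, from clusters $j$ and $j'$. Let
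$$c=\sqrt d\,\Pi(e_{j'}-e_j).$$
Adding $Uc$ to $x$ could leave the cone. As in the proof of Radon's theorem, we instead add $Uc_+$ to $x$ and $Uc_-$ to $x'$. Then
$$M(\sqrt d\,e_j+c_+)-M(\sqrt d\,e_{j'}+c_-)=\sqrt d\,M(I-\Pi)(e_j-e_{j'}).$$
By (4), $|f(x+Uc_+)-f(x'+Uc_-)|\le Z$, where
$$Z:=a_j+a_{j'}+b_j+b_{j'}+\|W_1\tilde\xi\|+\|W_1\tilde\xi'\|+2\varepsilon B\|c\|/\beta .$$
Conditioning on a class increases second moments by a factor of at most $1/\alpha$. Thus $(\mathbb E\|c\|^2)^{1/2}\le2\beta\sqrt{r/\alpha}$, and for large $C_0$,
$$(\mathbb EZ^2)^{1/2}\le\frac{2B}{\sqrt\alpha}\big(r^{-1/2}+\varepsilon+\nu+2\varepsilon\sqrt r\big)\le\omega^2 .$$

Let $\delta=4\beta\sqrt{r/\alpha}/\omega\le C_0B\beta$. Suppose both points have margin above $\omega$ throughout their $\delta$-balls. Then $\|c\|>\delta$ or $Z>2\omega$, which has probability at most $\omega^2/2$. By independence, for one of the two classes the margin stays above $\omega$ with probability less than $\omega$. This is Property 4. ∎

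## 6 Connections with Other Explanations of Adversarial Examples

(1) **Approximate Linearity.** Goodfellow et al. (2015) attribute adversarial examples to nearly linear behavior of the model. Our argument needs only one layer to be linear on one cone, and derives this from training.

(2) **Universal Perturbations.** Moosavi-Dezfooli et al. (2017) observed perturbations that fool deep networks on most inputs and transfer between networks. Theorems 4.3 and 4.4 produce universal perturbations as feature averages, and the one in Theorem 4.4 transfers.

(3) **The Law of Robustness.** Bubeck and Sellke (2021) show that smooth interpolation requires many parameters. Our radius bounds do not depend on the widths, so extra parameters do not remove the vulnerability studied here.

## 7 Conclusion

Feature averaging occurs in ReLU networks of every depth. Among deep KKT points, the radius over which the margin can be preserved is inversely proportional to the normalized margin.

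Two questions remain open. First, we have not shown that a randomly initialized deep network fits the data, or determined which margin it reaches without weight decay. Second, we do not know whether the factor $B^{CB^2}$ needed to strictly reverse the prediction in Property 3 can be made polynomial.

## References

- Barsbey, Ribeiro, Şimşekli, Birdal (2026). On the interaction of compressibility and adversarial robustness. arXiv:2507.17725.
- Bartlett, Bubeck, Cherapanamjeri (2021). Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.
- Boursier, Pillaud-Vivien, Flammarion (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.
- Bubeck, Li, Nagaraj (2021). A law of robustness for two-layers neural networks. arXiv:2009.14444.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. NeurIPS.
- Daniely, Mehalel (2026). Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.
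- Daniely, Schacham (2020). Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS.
- Frei, Vardi, Bartlett, Srebro (2023). The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. arXiv:2303.01456.
- Goodfellow, Shlens, Szegedy (2015). Explaining and harnessing adversarial examples. ICLR.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. NeurIPS.
- Li, Pan, Lyu, Li (2025). Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890.
- Melamed, Yehudai, Vardi (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.
- Min, Vidal (2024). Can implicit bias imply adversarial robustness? ICML.
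- Montanari, Wu (2023). Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
- Moosavi-Dezfooli, Fawzi, Fawzi, Frossard (2017). Universal adversarial perturbations. CVPR.
- Parkinson, Ongie, Willett (2023). ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.
- Srebro, Rennie, Jaakkola (2004). Maximum-margin matrix factorization. NeurIPS.
- Szegedy et al. (2014). Intriguing properties of neural networks. ICLR.
- Timor, Vardi, Shamir (2023). Implicit regularization towards rank minimization in ReLU networks. ALT.
- Vardi, Yehudai, Shamir (2022). Gradient methods provably converge to non-robust networks. arXiv:2202.04347.
- Wang, Ullah, Mianjy, Arora (2022). Adversarial robustness is at odds with lazy training. arXiv:2207.00411.

## A Preliminary Properties

**Lemma A.1 (Training Set).** With probability at least $1-2ke^{-n/(8k)}-(n+1)e^{-d/2}-4/n$, the following hold.

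1. For all $j$, $n/(2k)\le|I_j|\le2n/k$.
2. For every matrix $X$, $\hat{\mathbb E}\|X\tilde\xi\|^2\le\nu^2\beta^2\|X\|_F^2$. If $\nu\le1$, then also $\hat{\mathbb E}\|X\tilde x\|^2\le6\beta^2\|X\|_F^2$. Both bounds hold for the population too.
3. All $|\langle\tilde\xi_i,\mu_j\rangle|$, and all $|\langle\tilde\xi_i,\tilde\xi_{i'}\rangle|$ with $i\ne i'$, are at most $\Delta:=6\bar\sigma\sqrt{d\log n}$.

*Proof.* Part 1 is the Chernoff bound.

For Part 2, an $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+2\sqrt d$ with probability at least $1-e^{-d/2}$. The bias column adds at most $\chi\sqrt n$. So the matrix with rows $\tilde\xi_i$ has operator norm at most $\nu\beta\sqrt n$. Part 1 gives $\hat{\mathbb E}\,\mu_{j(i)}\mu_{j(i)}^\top\preceq2\beta^2I$, and the bound for $\tilde x$ follows. For the population, $\mathbb E\tilde\xi\tilde\xi^\top\preceq\bar\sigma^2I$ and $\mathbb E\mu_j\mu_j^\top\preceq\beta^2I$.

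For Part 3, all $\|\xi_i\|\le2\sigma\sqrt d$ with probability at least $1-ne^{-d/2}$. Condition on one factor of an inner product, of norm at most $2\sqrt d$. The product then exceeds $2\sigma\sqrt{6d\log n}$ in absolute value with probability at most $2n^{-3}$. There are at most $2n^2$ products, and the bias coordinate adds at most $\chi$. ∎

**Lemma A.2 (Gradients).** Let $w_r$ be row $r$ of $W_1$, and let $v_r$ be column $r$ of $W_2$.

1. $\nabla_{W_1}f(x)=g\tilde x^\top$, where $|g_r|\le D\|v_r\|$, and $g_r=0$ if $\langle w_r,\tilde x\rangle<0$.
2. For $l\ge2$, $\|\nabla_{W_l}f(x)\|_F\le\|W_1\tilde x\|\prod_{l'\ne1,l}\|W_{l'}\|_F$.
3. $\langle\nabla_{W_l}f(x),W_l\rangle=f(x)$ and $\langle\nabla_{w_r}f(x),w_r\rangle=\langle\nabla_{v_r}f(x),v_r\rangle$.

*Proof.* For a backpropagation gradient, these follow from the chain rule and the identity $z\operatorname{ReLU}'(z)=\operatorname{ReLU}(z)$. Each is preserved by convex combinations. ∎

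## B Proofs for Section 4: Non-Robust Networks

### B.1 Proof of Theorem 4.4

Stationarity means $\lambda\theta=\hat{\mathbb E}[p_iy_i\nabla_\theta f(x_i)]$. By Lemma A.2(3), $\lambda\|W_l\|_F^2\le1/e$ and $\|w_r\|=\|v_r\|$. In particular $D/\lambda\le B/\beta$.

Let $w$ be a nonzero row of $W_1$, divided by its norm. By Lemma A.2(1),
$$w=\frac B\beta\,\hat{\mathbb E}[\psi_i\tilde x_i],\qquad|\psi_i|\le\mathbf 1\{\langle w,\tilde x_i\rangle\ge0\}.\tag{6}$$
Put $a=U^\top w$. We take the inner product of (6) with three vectors and apply Lemma A.1.

- With $w$, we get $1\le\frac B\beta\hat{\mathbb E}\langle w,\tilde x_i\rangle_+\le B\big(2\|a_+\|_1/\sqrt k+\nu\big)$.
- With $-Ua_-$, we get $\|a_-\|^2\le2B\nu\le1/(64B^2)$. Here we use that $\psi_i\ne0$ implies $\sqrt d\,(a_-)_{j(i)}\le|\langle w,\tilde\xi_i\rangle|$.
- With $\mu_j$, we get $|\langle w,\mu_j\rangle|\le B\beta(2+\nu\sqrt k)\le3B\beta$.

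The first two bounds give
$$\cos(w,\bar\mu_{[k]})=\frac{\|a_+\|_1-\|a_-\|_1}{\sqrt k}\ge\frac1{2B}-\frac\nu2-\frac1{8B}\ge\frac1{3B}.$$
The third completes Part 1.

For a test point, $\langle w,\xi\rangle\le\beta$ for all normalized rows with probability at least $1-me^{-\beta^2/2}$. The bias contributes at most $1\le\beta$. Hence $\langle w,\tilde x\rangle\le4B\beta$, while $\langle w,\rho\rangle\le-4B\beta$. Every first-layer activation at $x+\rho$ is therefore zero. ∎

### B.2 Proof of Theorem 4.5

The KKT conditions give $W_1=\sum_i\pi_iy_ig_i\tilde x_i^\top$. By Lemma A.2(3), $\|W_1\|_F^2=\sum_i\pi_i$.

Write row $r$ as $w_r=\sum_ic_{ri}\tilde x_i$ with $c_{ri}=\pi_iy_i(g_i)_r$. Let $T_r=\sum_i|c_{ri}|$. We claim that, for every $j$,
$$\langle w_r,\mu_j\rangle\ge-2\Delta T_r .$$

If $c_{ri}\ge0$ for all $i\in I_j$, then
$$\langle w_r,\mu_j\rangle\ge d\sum_{i\in I_j}c_{ri}-\Delta T_r\ge-\Delta T_r.$$
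Otherwise $c_{ri}<0$ for some $i\in I_j$. Then $\langle w_r,\tilde x_i\rangle\ge0$ by Lemma A.2(1), and so
$$\langle w_r,\mu_j\rangle\ge-\langle w_r,\tilde\xi_i\rangle\ge-c_{ri}\|\tilde\xi_i\|^2-2\Delta T_r\ge-2\Delta T_r .$$

By the claim and Minkowski's inequality,
$$\|A_-\|_F\le\frac{2\Delta}\beta\sum_i\pi_i\|g_i\|\le\frac{2\Delta}\beta D\|W_2\|_F\|W_1\|_F^2\le\frac{2\Delta B}{\beta^2}\|W_1\|_F .$$
Proposition 5.2 now applies with $\varepsilon=12B\bar\sigma k\sqrt{(\log n)/d}$. ∎

### B.3 Proof of Theorem 4.6, Part 1

Let $P_j=\sqrt d\,D\sum_{i\in I_j}\pi_i$. Since $\|W_1\|_F^2=\|W_2\|_F^2=\sum_i\pi_i$, we have $\sum_jP_j=\sqrt d\,N(\theta)\le B\sqrt k$. Put $u_j=\min(1,P_j)$, so that $\|u\|^2\le B\sqrt k$.

A normalized nonzero row of $W_1$ equals $Ua$ with $\|a\|=1$. If $a_j<0$, then cluster $j$ would contribute nothing to the KKT equation for this row, forcing $a_j=0$. So $a\ge0$. Lemma A.2(1) and $\|w_r\|=\|v_r\|$ give $a_j\le P_j$. Consequently $a_j\le u_j$ and $\langle a,u\rangle\ge\|a\|^2=1$.

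Let $\zeta=B/(\omega\sqrt k)$ and $\rho=-\zeta\sqrt d\,Uu$. This vector has the required norm. All but $\omega k$ clusters have $P_j\le\zeta$. For these,
$$\langle Ua,\mu_j+\rho\rangle=\sqrt d\,\big(a_j-\zeta\langle a,u\rangle\big)\le0$$
for every row, so the output is zero. ∎

### B.4 Proof of Theorem 4.7

First let $f(x)=H(Mx)$. Given $(x,y)$, draw a fresh input $x'$ conditioned on $yf(x')\le-1$. Centering both inputs at $\mathbb Ex$ shows that, for every matrix $X$,
$$\mathbb E\|X(x-x')\|^2\le\frac4\alpha\|\Sigma\|_{\rm op}\|X\|_F^2.\tag{7}$$

Let $\Pi$ project onto the right singular vectors of $M$ whose singular values exceed $s:=1/(\Lambda\delta)$. Then $\|\Pi\|_F^2\le\|M\|_*/s$ and $\|M(I-\Pi)\|_F^2\le s\|M\|_*$.

For $\rho=\Pi(x'-x)$, we have
$$yf(x+\rho)\le-1+\Lambda\|M(I-\Pi)(x-x')\|.$$
So $x$ can be robustly classified only if $\|\rho\|>\delta$ or the last term exceeds $1$. By (7), this has probability at most
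$$\frac{4\|\Sigma\|_{\rm op}\|M\|_*}\alpha\Big(\frac1{s\delta^2}+s\Lambda^2\Big)=\frac{8\Lambda\|M\|_*\|\Sigma\|_{\rm op}}{\alpha\delta}.$$

For the residual network, stack $V_1E,\dots,V_LE,a^\top E$ into one matrix $M$. This is a product of two matrices whose squared Frobenius norms sum to at most $R$. So $\|M\|_*\le R/2$.

Write $Mx=(z_1,\dots,z_{L+1})$ and $s_l=h_l-Ex$. Then $s_0=0$ and
$$s_l=s_{l-1}+V_l'\phi(z_l+V_ls_{l-1}+b_l),\qquad f=z_{L+1}+\langle a,s_L\rangle+b_0 .$$
Since $\prod_l(1+\|V_l'\|_F\|V_l\|_F)\le e^{R/2}$, the map $z\mapsto s_L$ is Lipschitz with constant $e^{R/2}(\sum_l\|V_l'\|_F^2)^{1/2}$. We may therefore take $\Lambda=1+\frac R2e^{R/2}$. Finally,
$$\Lambda\|M\|_*\le\frac R2+\frac{R^2}4e^{R/2}\le e^R.\qquad∎$$

## C Robust Networks and Robust KKT Points

For $b\ge1$, take the first $b$ columns of a Sylvester–Hadamard matrix of order in $[b,2b)$. Let $\mathcal H\subset\{\pm1\}^b$ be the multiset of the resulting rows and their negatives. Then $|\mathcal H|\le4b$, and a uniform $s\in\mathcal H$ has $\mathbb Es=0$ and $\mathbb Ess^\top=I$. The function
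$$\Psi(v):=\mathbb E_s\operatorname{ReLU}(\langle s,v\rangle)$$
is $1$-Lipschitz by Cauchy–Schwarz, and $\Psi(\pm e_a)=1/2$.

### C.1 Proof of Proposition 3.3

Take $b=k$. Let $v^\pm(x)$ have coordinates $\mathbf 1\{j\in J_\pm\}\langle\mu_j,x\rangle/d$, and set
$$f=4\Psi(v^+)-4\Psi(v^-).$$
For $L\ge3$, pass the two nonnegative terms through identity layers and subtract them in the last layer.

We have $\|W_1\|_F^2=|\mathcal H|/\beta^2$ and $\|W_2\|_F^2=32/|\mathcal H|$. Every later layer has Frobenius norm $\sqrt2$, and $D\le\sqrt2$. This gives both norm bounds.

Moreover $y^{(j)}f(\mu_j)=2$ and
$$|f(x+\rho)-f(\mu_j)|\le4\sqrt{2/d}\,\big(\|U^\top\xi\|+\|\rho\|\big).$$
By Gaussian concentration, $\|U^\top\xi\|\le\sqrt k+\sqrt d/24\le\sqrt d/12$ with probability at least $1-e^{-d/1152}$. The right side is then less than $1$. ∎

### C.2 Proof of Theorem 4.6, Part 2

The first layer arranges the data into $b$ copies of an XOR pattern. The second layer combines these copies with varying signs.

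**Construction at Depth Three.** Let $t=k/(4b)$. Divide $J_+$ into groups $G^+_{a,p}$ and $J_-$ into groups $G^-_{a,q}$, all of size $t$, where $a\in[b]$ and $p,q\in\{\pm1\}$. The four groups with the same $a$ form block $a$.

Let $X^\pm_{a,p}=\frac1d\sum_{j\in G^\pm_{a,p}}(\mu_j,\chi)$ and $\vartheta=2t\chi/(d+2t\chi)$. The first layer has rows
$$w_{apq}=X^+_{a,p}+X^-_{a,q}-\vartheta\big(X^+_{a,-p}+X^-_{a,-q}\big).$$
Each row has bias $\vartheta$. Its preactivation is $1+\vartheta$ on $G^+_{a,p}\cup G^-_{a,q}$, zero on the rest of block $a$, and $\vartheta$ on the other blocks.

Writing $h_{apq}$ for the activations, set
$$u_a=\sum_{p,q}p\,h_{apq},\qquad v_a=\sum_{p,q}q\,h_{apq},\qquad f=\Psi(u)-\Psi(v).$$
On $G^+_{a,p}$ we have $u=2(1+\vartheta)p\,e_a$ and $v=0$. The negative groups are symmetric. So every margin equals $1+\vartheta$.

**Stationarity.** Use $\operatorname{ReLU}'(0)=\vartheta$ in the first layer and $\operatorname{ReLU}'(0)=1/2$ in the second. We show that
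$$\Gamma_l:=\sum_jy^{(j)}\nabla_{W_l}f(\mu_j)$$
is a positive multiple of $W_l$ for each $l$.

*Third layer.* The neuron $\operatorname{ReLU}\langle s,u\rangle$ equals $2(1+\vartheta)$ on one positive group in each block and vanishes on all other groups. Its entry in $\Gamma_3$ is $2bt(1+\vartheta)$. The entry of $\operatorname{ReLU}\langle s,v\rangle$ is the negative of this.

*Second layer.* The neuron $\operatorname{ReLU}\langle s,u\rangle$ has derivative $1$ on $G^+_{a,s_a}$, derivative $0$ on $G^+_{a,-s_a}$, and derivative $1/2$ on $J_-$. Consider its weight $s_ap$ on $h_{apq}$. Each block other than $a$ contributes $\vartheta(t-\frac12\cdot2t)=0$. Block $a$ contributes
$$\frac{(1+\vartheta)t}{|\mathcal H|}\Big(\mathbf 1\{p=s_a\}-\frac12\Big)=\frac{(1+\vartheta)t}{2|\mathcal H|}\,s_ap .$$
The neurons $\operatorname{ReLU}\langle s,v\rangle$ give the same multiple of their weights $s_aq$.

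*First layer.* For $j\in G^+_{a,p}$, the derivative of $y^{(j)}f$ with respect to $h_{a'p'q'}$ is
$$\mathbb E_s\Big[\frac{1+ps_a}2\,s_{a'}p'-\frac12s_{a'}q'\Big]=\frac{pp'}2\,\mathbf 1\{a'=a\}.$$
For $j\in G^-_{a,q}$ it is $\frac{qq'}2\mathbf 1\{a'=a\}$. The value $-1/2$ occurs exactly where the preactivation is zero, and there it is multiplied by $\vartheta$. Hence $\Gamma_1=\frac d2W_1$.

**Greater Depth.** Let $\chi=0$, so that $\vartheta=0$, and let $L\ge4$. Begin with a layer whose $4b$ rows are the vectors $X^\pm_{a,p}$. Follow it by $L-4$ identity layers. Use $\operatorname{ReLU}'(0)=0$ in these layers. They map each $\mu_j$ to the unit vector of its group.

Place the three-layer network on top, with these unit vectors replacing the $X^\pm_{a,p}$. The computations above are unchanged, except that $d/2$ becomes $t/2$. In each new layer, the derivative of $y^{(j)}f$ with respect to the preactivations is the unit vector of the group of $j$. So $\Gamma_l$ is a positive multiple of $W_l$ there as well.

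**The KKT Conditions.** Positive rescaling of the layers preserves these proportionalities. Rescale so that all Frobenius norms are equal and all margins are $1$. If $W_l=c_l\Gamma_l$, then Lemma A.2(3) gives $\|W_l\|_F^2=c_lk$. So all $c_l$ equal one number $c$, and the multipliers $\pi_i=c/|I_{j(i)}|$ satisfy the KKT conditions.

The gradients used are Clarke subgradients. At each training point, every layer has a nonzero input. Working from the first layer upward, arbitrarily small weight changes can therefore give the zero preactivations any prescribed signs. So each choice of derivatives in $\{0,1\}$ is a limit of true gradients. Backpropagation is affine in each derivative separately, so every choice in $[0,1]$ lies in the convex hull of these limits.

**Robustness and Norm.** The network is a composition of four maps:

| Map | Lipschitz constant at most |
|---|---|
| $x$ to its $4b$ inner products with the $X^\pm_{a,p}$ | $\sqrt{t/d}=1/(2\beta\sqrt b)$ |
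| these inner products to $h$ | $4$ |
| $h$ to $(u,v)$ | $2$ |
| $(u,v)$ to $f$ | $\sqrt2$ |

Thus $f$ is $6/(\beta\sqrt b)$-Lipschitz. The final rescaling divides $f$ and $N(\theta)$ by $1+\vartheta\ge1$. The margin is therefore at least $1/2$ within radius $\beta\sqrt b/12$.

At depth three, the squared Frobenius norms before rescaling are at most $6/\beta^2$, $8b|\mathcal H|$ and $2/|\mathcal H|$. So $\beta N(\theta)\le10\sqrt b$.

At greater depth, $\|W_1\|_F=1/\beta$ and $\|W_2\|_F\le\sqrt{8b}$. The last three layers have operator norms at most $4$, $2\sqrt{|\mathcal H|}$ and $\sqrt{2/|\mathcal H|}$. So $\beta N(\theta)\le32\sqrt b$. ∎

**Remark C.1.** Let $|J_+|=|J_-|$ and $\chi=0$, and consider the training set $\{(\pm\mu_j,y^{(j)})\}$. The two-layer network of Appendix C.1 is robust on this set and has $\beta N(\theta)=O(1)$. It is also a KKT point after rescaling. Indeed, all its margins are equal. With $\operatorname{ReLU}'(0)=0$, the summed gradient for a first-layer row is a fixed positive multiple of $\sum_{j\in J_\pm}s_j\mu_j$, and that for an output weight is $\pm k/2$. Hence Theorem 4.5 cannot hold for arbitrary well-separated data.
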